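# The Price of Ellipsoidal Exploration in Combinatorial Prediction Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bandit game on a set of binary vectors of equal weight whose convex hull has dimension $m$. The forecaster of Abernethy, Hazan and Rakhlin, known as SCRiBLe, explores inside the Dikin ellipsoids of a self-concordant barrier. Audibert, Bubeck and Lugosi asked for which sets a good barrier makes its regret bound match the minimax rate $m\sqrt n$.

We show that on every set the exploration itself prevents this. Any forecaster that samples from inscribed ellipsoids has regret at least $(\frac12-o(1))\,m^{3/2}\sqrt{n\log n}$, whatever its estimates and updates. SCRiBLe with centered losses attains this value, constant included. For sampling from log-concave distributions the exact value is $(\frac12+o(1))\,m\sqrt{n\log n}$. These lower bounds use adaptive adversaries, as they must. For SCRiBLe itself, one loss vector repeated in every round already forces regret of order $m^{3/2}\sqrt{n\log n}$.

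## 1 Introduction

Let $\mathcal S\subset\{0,1\}^d$ contain at least two actions, each with exactly $k$ ones. Write $K=\mathrm{Conv}(\mathcal S)$ and $m=\dim K$. In round $t$ a forecaster plays $V_t\in\mathcal S$ while an adversary picks $\ell_t\in[0,\infty)^d$. The forecaster sees only its own loss $Y_t=\ell_t^TV_t$. We work under the $L_2$ assumption of Audibert, Bubeck and Lugosi (2011), namely $\ell_t^Tv\le1$ for all $v\in\mathcal S$. The regret is
$$\overline R_n=\mathbb E\sum_{t=1}^n\ell_t^TV_t-\min_{v\in\mathcal S}\mathbb E\sum_{t=1}^n\ell_t^Tv .$$

Forecasters based on convex optimization first draw a point of $K$ and then round it to an action, as in Figure 1. A forecaster that samples actions directly is the special case $y_t=V_t$. The equal-weight assumption and the adversary's information follow Audibert, Bubeck and Lugosi (2014).

> In each round $t=1,\dots,n$:
>
> 1. From $(y_s,Y_s)_{s<t}$ the forecaster computes an *exploration distribution* $q_t$ on $K$ and draws $y_t\sim q_t$.
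> 2. It picks a distribution $p_t$ on $\mathcal S$ with mean $y_t$ and plays $V_t\sim p_t$.
> 3. At the same time the adversary, who knows $(p_s,V_s,\ell_s)_{s<t}$ and may randomize, picks $\ell_t$.
> 4. The forecaster pays and observes $Y_t=\ell_t^TV_t$.
>
> **Figure 1:** The bandit game played through the convex hull.

Some forecaster achieves $O(m\sqrt n)$ on every set (Bubeck, Cesa-Bianchi and Kakade, 2012). This is optimal for the worst set (Dani, Hayes and Kakade, 2008). SCRiBLe (Abernethy, Hazan and Rakhlin, 2008) achieves $O(m\sqrt{\theta n\log n})$ given a $\theta$-self-concordant barrier for $K$. Audibert et al. (2011, Section 6) ask which sets admit $\theta=O(1)$, so that the two rates agree up to the logarithm.

A polytope with a simple vertex requires $\theta\ge m$ (Nesterov and Nemirovskii, 1994), and Lemma 10 below gives this for every polytope. But that limits only an upper bound. It leaves open whether the regret can be reduced by a better analysis, estimate, regularizer or update rule. We prove that it cannot, beyond a constant factor that we determine.

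**Example 1.** For path planning in a layered graph, $K$ is the set of unit flows. SCRiBLe keeps a flow, perturbs it inside an ellipsoid, and draws a path from the perturbed flow. On each edge, the standard deviation of the perturbation is at most $m^{-1/2}$ times the current flow. Our results show that this ratio determines the best possible regret.

| | Inscribed ellipsoids | Log-concave | Spread at most $\sigma\le1$ |
|---|---|---|---|
| Lower bound | $\mathbf{\frac12 m^{3/2}\sqrt{n\log n}}$ | $\mathbf{\frac12 m\sqrt{n\log n}}$ | $\mathbf{\frac{m}{2\boldsymbol\sigma}\sqrt{n\log n}}$ |
| Upper bound | $\frac12 m^{3/2}\sqrt{n\log n}$ | $\frac12 m\sqrt{n\log n}$ | $\frac m{2\sigma}\sqrt{n\log n}$ |

**Table 1:** Minimax regret on every set $\mathcal S$, up to a factor $1+o(1)$, for three classes of exploration distributions. Spread is defined in Section 2. The lower bounds (bold) are new. The upper bounds follow the standard analysis with the constants tracked.

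Our main result is the first row of Table 1 (Theorem 4). We also give a version for horizons polynomial in $d$ (Theorem 5), a version for arbitrary polytopes (Theorem 6), and a lower bound for SCRiBLe on constant losses (Theorem 7). They have the following consequences.

- Among forecasters that explore with ellipsoids, centered SCRiBLe is asymptotically optimal. It exceeds the unrestricted minimax regret by a factor of order at least $\sqrt{m\log n}$ on every set.
- For these forecasters only the dimension matters. The multi-armed bandit is as hard as any other set of the same dimension.
- Log-concave exploration saves exactly a factor $\sqrt m$ and cannot remove the logarithm.

The closest earlier results are lower bounds for other restricted classes. Dani and Hayes (2006) treat forecasters that separate exploration from exploitation. Hu et al. (2016) treat convex optimization with biased gradient oracles. Audibert et al. (2011) treat exponential weights. We know of no earlier lower bound for SCRiBLe beyond the minimax one.

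Our adversary steers a martingale of posteriors, an idea that goes back to Aumann and Maschler (1995). Zimmert and Lattimore (2019) relate such martingales to mirror descent. Placing the loss on one random coordinate is a device used by Dani et al. (2008) and Audibert et al. (2011). Hiding a signal under noise common to all actions is used by Shamir (2015).

**Notation.** The mean of $q_t$ is $x_t$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbf 1$ for the all-ones vector. Asymptotic notation refers to $n\to\infty$ with $\mathcal S$ fixed.

## 2 The spread of an exploration distribution

We measure exploration relative to the distance to the boundary of $K$.

**Definition 1.** A distribution $q$ on $K$ with mean $x$ has *spread at most $\sigma$* if the following holds. Whenever $s_1,\dots,s_m$ are affine functions, nonnegative on $K$, with $s_j(x)\le1$, the covariance matrix $\Sigma$ of $(s_1(y),\dots,s_m(y))$ under $q$ satisfies
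$$\mathrm{Tr}\,\Sigma^{1/2}\le m\sigma .$$
We set $R_n(\mathcal S,\sigma)=\inf\sup\overline R_n$. The supremum is over $L_2$ adversaries. The infimum is over forecasters for which every $q_t$ has spread at most $\sigma$.

**Lemma 2.**

(i) A distribution supported in an ellipsoid that lies in $K$ and is centered at the mean has spread at most $m^{-1/2}$.

(ii) A log-concave distribution on $K$ has spread at most $1$. Contracting it towards its mean by a factor $\sigma\le1$ gives spread at most $\sigma$.

**Proof.** (i) Write $y=x+E\zeta$, where $|\zeta|\le1$ and $E$ maps the unit ball onto the centered ellipsoid. Then $s_j(y)=s_j(x)+\alpha_j^T\zeta$, and nonnegativity on the ellipsoid gives $|\alpha_j|\le1$. Let $A$ have rows $\alpha_j^T$. The quantity $\mathrm{Tr}\,\Sigma^{1/2}$ is the trace norm of $A\,\mathrm{Cov}(\zeta)^{1/2}$. It is at most the product of the two Frobenius norms, hence at most $\sqrt m$.

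(ii) Each $s_j(y)$ is a nonnegative log-concave variable. Such a variable satisfies $\mathbb EX^2\le2(\mathbb EX)^2$ (Karlin, Proschan and Barlow, 1961). So $\Sigma_{jj}\le1$ and $\mathrm{Tr}\,\Sigma^{1/2}\le\sqrt{m\,\mathrm{Tr}\,\Sigma}\le m$. The contraction multiplies $\Sigma^{1/2}$ by $\sigma$. ∎

## 3 Two forecasters and their upper bounds

Identify the affine hull of $K$ isometrically with $\mathbb R^m$, and let $F$ be a self-concordant barrier for $K$. Both forecasters below keep the iterate
$$w_t=\nabla F^*(z_t),\qquad z_1=0,\qquad z_{t+1}=z_t-\eta\tilde\ell_t ,$$
where $\tilde\ell_t$ estimates the gradient of the loss on the affine hull. Put $H_t=\nabla^2F(w_t)$.

### 3.1 SCRiBLe

Let $\zeta_t$ be uniform on the $2m$ signed vectors of an orthonormal eigenbasis of $H_t$. For a baseline $\mu\in[0,\frac12]$, set
$$y_t=w_t+H_t^{-1/2}\zeta_t,\qquad\tilde\ell_t=m(Y_t-\mu)H_t^{1/2}\zeta_t .$$
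The original forecaster has $\mu=0$, and we call $\mu=\frac12$ the centered version. Lemma 2(i) applies to both. It also applies to the spherical sampling of Flaxman, Kalai and McMahan (2005).

### 3.2 Entropic sampling

The entropic barrier of Bubeck and Eldan (2015) is defined by $F^*(z)=\log\int_Ke^{z^Ty}dy$. It has parameter $\theta=m$ (Chewi, 2021). Bubeck and Eldan propose drawing $y$ from the density proportional to $e^{z_t^Ty}$ on $K$. This density has mean $w_t$ and covariance $H_t^{-1}$.

We truncate and contract it. Let $X_t$ have the law of $H_t^{1/2}(y-w_t)$ conditioned on having norm at most $n^{1/4}$. Let $\bar X_t$ and $Q_t$ be the mean and covariance of $X_t$. For $\sigma\le 1$, set
$$y_t=w_t+H_t^{-1/2}\big(\bar X_t+\sigma(X_t-\bar X_t)\big),\qquad\tilde\ell_t=\frac{Y_t-1/2}{\sigma}H_t^{1/2}Q_t^{-1}(X_t-\bar X_t).$$
The law of $y_t$ is log-concave and has spread at most $\sigma$.

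**Theorem 3.** Let $F$ be the entropic barrier.

(i) SCRiBLe with $\eta=\frac1{1-\mu}\sqrt{\frac{\log n}{mn}}$ satisfies $\overline R_n\le(1-\mu+o(1))\,m^{3/2}\sqrt{n\log n}$.

(ii) For fixed $\sigma\in(0,1]$, entropic sampling with $\eta=2\sigma\sqrt{\frac{\log n}n}$ satisfies $\overline R_n\le(\frac12+o(1))\frac m\sigma\sqrt{n\log n}$.

The proof is in Appendix A.

## 4 Lower Bounds

Together with Lemma 2 and Theorem 3, the next theorem establishes Table 1.

**Theorem 4.** For every $\mathcal S$, uniformly over $\sigma\ge1/\log n$,
$$R_n(\mathcal S,\sigma)\ge\Big(\frac12-o(1)\Big)\frac m\sigma\sqrt{n\log n}.$$

The idea is as follows. The adversary hides the comparator among $m+1$ actions, one of which is far more likely than the others. The posterior mean is then close to $m$ supporting hyperplanes of $K$. A forecaster that moves away from one of these hyperplanes pays a penalty. A forecaster that stays close explores very little in the $m$ corresponding directions, so the unlikely actions can be given a large advantage. This continues until their posterior probabilities fall to about $n^{-1/2}$, which is the source of the logarithm.

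A *ladder of length $r$* consists of actions $v_0,\dots,v_r$ and affine functions $s_1,\dots,s_r$, nonnegative on $K$, with
$$s_j(v_j)=1,\qquad s_j(v_i)=0\quad\text{for } i<j .$$
The actions of a ladder are affinely independent, so $r\le m$. Lemma 8 provides a ladder with $r=m$. We keep $r$ general until the last step, for later use.

**Proof.** Fix a forecaster of spread at most $\sigma$ and a ladder. Write $s_j(y)=a_j^T(y-v_0)$. Take parameters $0<\lambda\le\varepsilon\le\frac19$, and set
$$\Gamma=4d\max_j\|a_j\|_\infty,\qquad\delta=\frac{\lambda r\Gamma}{\varepsilon^2\sigma}.$$

*First step: the adversaries.* We define adversaries $0,\dots,r$. Each keeps positive weights $\Lambda_{t,0}=1,\Lambda_{t,1},\dots,\Lambda_{t,r}$, with common initial values and a common update rule. Put
$$\pi_{t,i}=\frac{\Lambda_{t,i}}{\sum_j\Lambda_{t,j}},\qquad u_t=\sum_{i=0}^r\pi_{t,i}v_i .$$
Call round $t$ *regular* if
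$$\min_{j\ge1}\pi_{t,j}\ge\delta,\qquad\sum_{j\ge1}\pi_{t,j}\le\frac\varepsilon{\sqrt r},\qquad\sum_{1\le j<i\le r}\frac{\pi_{t,i}}{\pi_{t,j}}s_j(v_i)\le\varepsilon.\tag{1}$$
The last condition implies $s_j(u_t)\le(1+\varepsilon)\pi_{t,j}$ for all $j\ge1$.

The adversary can compute $q_t$ from the past. Adversary $i$ chooses an affine function $f_{t,i}$ as follows.

- **Idle round.** If $t$ is not regular, $f_{t,i}=\frac12$.
- **Penalty round.** Suppose $t$ is regular and $s_j(x_t)>(1+2\varepsilon)\pi_{t,j}$ for some $j$. For the first such $j$, set $f_{t,i}(y)=\frac12+(s_j(y)-s_j(x_t))/\Gamma$.
- **Signal round.** Otherwise, define $\bar s:K\to\mathbb R^r$ by $\bar s_j(y)=(s_j(y)-s_j(x_t))/\pi_{t,j}$. Let $\Sigma$ be its covariance under $q_t$, and set
$$G=(\Sigma^{1/2}+\varepsilon\sigma I)^{-1},\qquad b_t(y)=\lambda G\bar s(y),\qquad f_{t,i}=\tfrac12(1-b_{t,i}),$$
with $b_{t,0}=0$.

In idle and penalty rounds we put $b_t=0$. In a signal round, $b_{t,i}(y)=\alpha^T(y-x_t)$ with $\alpha=\lambda\sum_jG_{ij}a_j/\pi_{t,j}$. Since $\|G\|\le1/(\varepsilon\sigma)$,
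$$\|\alpha\|_\infty\le\lambda\,\frac{\sqrt r}{\varepsilon\sigma}\,\frac\Gamma{4d\delta}\le\frac\varepsilon{4d}.$$
In particular $|b_{t,i}|\le\varepsilon$ on $K$.

In all three cases, therefore, $f_{t,i}(y)=\frac12+a^T(y-x_t)$ with $\|a\|_\infty\le1/(4d)$. Adversary $i$ draws $\ell_t$ as in Lemma 9. Given the past and $y_t$, the feedback $Y_t$ is then Bernoulli with mean $f_{t,i}(y_t)$.

Since $G\Sigma G\preceq I$, we have $\mathbb E_{q_t}b_{t,i}^2\le\lambda^2$. Define $c_{t,0}=0$ and
$$c_{t,i}=\big(\lambda^2-\mathbb E_{q_t}b_{t,i}^2\big)^{1/2}\qquad(i\ge1).$$
Adversary $i$ also draws an independent sign $\xi_t$ with mean $c_{t,i}$. Its only purpose is to make all the weights decay at the same speed. The weights are updated by
$$\Lambda_{t+1,j}=\Lambda_{t,j}\,\big(1+(1-2Y_t)\,b_{t,j}(y_t)\big)\,(1+\xi_tc_{t,j}).\tag{2}$$

*Second step: the posterior.* Let $\mathbb P_i$ be the law of the game against adversary $i$, and let $\mathbb P=\sum_i\pi_{1,i}\mathbb P_i$. Let $\mathcal F_t$ be generated by $(y_s,Y_s,\xi_s)_{s<t}$.

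Given $\mathcal F_t$, the point $y_t$ has law $q_t$ under every $\mathbb P_j$. The two factors in (2) are the conditional likelihood ratios of $Y_t$ and $\xi_t$ under $\mathbb P_j$ with respect to $\mathbb P_0$. So $\pi_t$ is the posterior law of the adversary's index given $\mathcal F_t$.

Against adversary $i$ we compare with the fixed action $v_i$. Averaging over $i$ gives
$$\sup\overline R_n\ge\mathbb E\sum_{t=1}^n g_t,\qquad g_t=\sum_{i=0}^r\pi_{t,i}\big(f_{t,i}(x_t)-f_{t,i}(v_i)\big).$$

*Third step: the cost of a regular round.* In an idle round $g_t=0$. In a penalty round,
$$g_t=\frac{s_j(x_t)-s_j(u_t)}\Gamma\ge\frac{\varepsilon\delta}\Gamma=\frac{\lambda r}{\varepsilon\sigma}\ge\frac{\lambda r^2}{2m\sigma}.$$

In a signal round $g_t=\frac\lambda2\mathrm{Tr}(GM)$, where
$$M_{ji}=\frac{\pi_{t,i}}{\pi_{t,j}}s_j(v_i)-\frac{s_j(x_t)}{\pi_{t,j}}\,\pi_{t,i}\qquad(1\le i,j\le r).$$
By (1), the first term is the identity plus a matrix with nonnegative entries summing to at most $\varepsilon$. The second term has rank one and norm at most $2\sqrt r\cdot\varepsilon/\sqrt r$. Thus $\|M-I\|\le3\varepsilon$. As $G$ is positive definite, $\mathrm{Tr}(GM)\ge(1-3\varepsilon)\mathrm{Tr}\,G$.

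Apply Definition 1 to the functions $s_j/((1+2\varepsilon)\pi_{t,j})$ together with $m-r$ zero functions. This gives $\mathrm{Tr}\,\Sigma^{1/2}\le(1+2\varepsilon)m\sigma$. By Cauchy–Schwarz,
$$\mathrm{Tr}\,G\ge\frac{r^2}{\mathrm{Tr}\,G^{-1}}\ge\frac{r^2}{(1+3\varepsilon)m\sigma}.$$
Since $\mathbb P\ge\pi_{1,0}\mathbb P_0$, we conclude that
$$\sup\overline R_n\ge\frac{1-3\varepsilon}{1+3\varepsilon}\cdot\frac{\lambda r^2}{2m\sigma}\cdot\pi_{1,0}\sum_{t=1}^n\mathbb P_0(t\text{ is regular}).\tag{3}$$

*Fourth step: most rounds are regular.* Under $\mathbb P_0$, given $\mathcal F_t$ and $y_t$, the ratio $\Lambda_{t+1,j}/\Lambda_{t,j}$ has the law of
$$(1\pm b_{t,j}(y_t))(1\pm c_{t,j})\tag{4}$$
with independent fair signs. For $j\ge1$, both amplitudes are at most $\varepsilon$, and their mean squares sum to $\lambda^2$. Hence the logarithm $U_{t,j}$ of the ratio satisfies
$$\mathbb E_0[U_{t,j}\mid\mathcal F_t]=-\frac{\lambda^2}2(1+O(\varepsilon)),\qquad\mathbb E_0[U_{t,j}^2\mid\mathcal F_t]=O(\lambda^2).\tag{5}$$

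Now take $r=m$. With $L=\log n$ and $W=L^{2/3}$, choose, for large $n$,
$$\varepsilon=L^{-1/2},\qquad n\lambda^2=L-(6m+4)W,\qquad\Lambda_{1,j}=e^{-3jW}.$$
The errors in the conditional means in (5) sum to $O(\varepsilon L)=o(W)$. The martingale part of $\log\Lambda_{t,j}$ has variance $O(L)$. By Chebyshev's inequality, for each $t\le n$, with $\mathbb P_0$-probability $1-O(L^{-1/3})$,
$$\big|\log\Lambda_{t,j}+3jW+(t-1)\lambda^2/2\big|\le W\qquad\text{for all }j\ge1.$$
On this event, for $j\ge1$ and $i>j$,
$$n^{-1/2}e^{W}\le\Lambda_{t,j}\le e^{-2W},\qquad\Lambda_{t,i}/\Lambda_{t,j}\le e^{-W}.$$

Also $\delta\le m\Gamma L^{5/2}n^{-1/2}$, and $e^W$ grows faster than every power of $L$. So all three conditions in (1) hold on this event when $n$ is large. Finally $\pi_{1,0}\to1$ and $n\lambda=(1-o(1))\sqrt{n\log n}$. The theorem follows from (3). ∎

The $o(1)$ term in Theorem 4 may decay slowly. On the usual action sets the same order of regret appears at polynomial horizons.

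**Theorem 5.** Suppose there are actions $v_0,\dots,v_r$ and $r$ coordinates on which $v_0$ restricts to zero and $v_1,\dots,v_r$ restrict to the standard basis. Then for $\sigma\ge d^{-1/2}$ and $n>n_0=(9d)^{10}$,
$$R_n(\mathcal S,\sigma)\ge0.06\,\frac{r^2}{m\sigma}\sqrt{n\log(n/n_0)}.$$

We have not optimized $n_0$. The hypothesis holds in the following cases.

- **Bases of a loopless matroid**, including $k$-sets and spanning trees, with $r=d-k$. Exchange each outside element into a fixed basis.
- **Perfect matchings of $K_{k,k}$**, with $r=k(k-1)/2$. Use the identity, the transpositions, and the entries above the diagonal.
- **Paths in a layered graph** with $N$ vertices, each edge lying on some path, with $r\ge d-2N$. Fix a spanning tree out of the source and one into the sink. Use them to complete each remaining edge to a path.

The lower bound is not caused by rounding $y_t$ to an action.

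**Theorem 6.** Let $K$ be any polytope of dimension $m\ge1$. Suppose the adversary picks affine losses $\ell_t:K\to[0,1]$, and the forecaster plays $y_t$ and observes $Y_t=\ell_t(y_t)$ exactly. Then Theorems 3 and 4 remain true.

Theorem 4 cannot hold for oblivious adversaries. A forecaster could use the digits of $y_1$ as a random seed and then simulate any strategy using point masses, which have spread zero. For SCRiBLe, however, the simplest adversary suffices.

**Theorem 7.** Fix any self-concordant barrier for $K$, a baseline $\mu\in[0,\frac12]$, an action $v\in\mathcal S$, and $\varepsilon\in(0,\frac12)$. Let $\ell_t=(\mathbf 1-\varepsilon v)/k$ in every round. Then, uniformly over $0<\eta\le n^{-1/3}$, SCRiBLe satisfies
$$\overline R_n\ge(1-\mu-\varepsilon-o(1))\,m^{3/2}\sqrt{n\log n}.$$

As $\varepsilon\to0$ this matches Theorem 3(i), constant included. Theorems 5 and 6 are proved in Appendix B, and Theorem 7 in Appendix C.

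## A Proof of Theorem 3

Let $D_F$ denote the Bregman divergence. Put $\|h\|_x^2=h^T\nabla^2F(x)h$, with dual norm $\|\cdot\|_x^*$, and $\omega(a)=a-\log(1+a)$. We use three standard facts about a $\theta$-self-concordant barrier and an interior point $x$ (Nesterov, 2018, Chapter 5).

- **(F1)** If $\|y-x\|_x\le1$, then $y\in K$.
- **(F2)** $D_F(y,x)\ge\omega(\|y-x\|_x)$. If $z=\nabla F(x)$ and $a=\|g\|_x^*<1$, then $\omega(a)\le D_{F^*}(z+g,z)\le\omega(-a)$.
- **(F3)** For $y\in K$ and $\tau\in(0,1]$, we have $\nabla F(x)^T(y-x)\le\theta$ and $F((1-\tau)y+\tau x)\le F(x)+\theta\log(1/\tau)$.

For interior $u$ we have $D_F(u,w_t)=F(u)+F^*(z_t)-z_t^Tu$. Hence
$$D_F(u,w_{t+1})-D_F(u,w_t)=D_{F^*}(z_{t+1},z_t)-\eta\tilde\ell_t^T(w_t-u).\tag{6}$$

Both estimates of Section 3 are unbiased, because $\zeta_t$ and $X_t-\bar X_t$ are centered with covariances $I/m$ and $Q_t$. Given $v\in\mathcal S$, take $u=(1-n^{-1/2})v+n^{-1/2}w_1$ and sum (6). If $\eta\|\tilde\ell_t\|^*_{w_t}\to0$ uniformly, then (F2) and (F3) give
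$$\mathbb E\sum_{t=1}^n\ell_t^T(w_t-v)\le\sqrt n+\frac{m\log n}{2\eta}+(1+o(1))\frac\eta2\sum_{t=1}^n\mathbb E\big(\|\tilde\ell_t\|^*_{w_t}\big)^2.\tag{7}$$

For SCRiBLe, $x_t=w_t$ and $\|\tilde\ell_t\|_{w_t}^*=m|Y_t-\mu|\le m(1-\mu)$. This proves (i).

For (ii), an isotropic log-concave vector in $\mathbb R^m$ has $\mathbb E|X|^4\le Cm^2$ for a universal $C$ (Lovász and Vempala, 2007). So the truncation removes mass $O(1/n)$. Moreover $\bar X_t=o(1)$ and $Q_t=I+o(1)$, uniformly. It follows that
$$|\ell_t^T(x_t-w_t)|=O(1/n),\qquad\|\tilde\ell_t\|_{w_t}^*=O(n^{1/4}),\qquad\mathbb E\big(\|\tilde\ell_t\|_{w_t}^*\big)^2\le\frac{m+o(1)}{4\sigma^2}.$$
Substituting in (7) proves (ii). ∎

## B Proofs of Theorems 5 and 6

### Proof of Theorem 5

The $r$ coordinate functions form a ladder with $\Gamma=4d$. For this ladder the last sum in (1) is zero. We apply (3) with
$$\varepsilon=\tfrac19,\qquad T=n\lambda^2=\tfrac14\log(n/n_0),\qquad\Lambda_{1,j}=\frac1{36r^{3/2}}\quad(j\ge1).$$
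Then $\lambda\le\varepsilon$, $\pi_{1,0}\ge36/37$ and $\delta\le324\lambda d^{5/2}$.

By (4), each $\Lambda_{t,j}$ is a $\mathbb P_0$-martingale. Markov's inequality gives $\sum_{j\ge1}\Lambda_{t,j}\le\varepsilon/\sqrt r$ with probability at least $3/4$. On that event the second condition in (1) holds, and $\pi_{t,j}\ge0.9\Lambda_{t,j}$.

For $|b|\le\frac19$, the average of $1/(1\pm b)$ is $1/(1-b^2)\le1+1.02b^2$. So (4) also gives $\mathbb E_0\Lambda_{t,j}^{-1}\le36r^{3/2}e^{1.02T}$. Using $\sqrt Te^{1.02T}\le e^{2T}=\sqrt{n/n_0}$, we get
$$\mathbb P_0(\exists j\ge1:0.9\Lambda_{t,j}<\delta)\le40r^{5/2}\delta e^{1.02T}\le\frac{12960\,d^5}{\sqrt{n_0}}<\frac14 .$$
Each round is therefore regular with probability at least $\frac12$. Inequality (3) gives the claim with constant $\frac{36}{37\cdot16}>0.06$. ∎

### Proof of Theorem 6

The proof of Theorem 3 is unchanged. For the lower bound, assume after rescaling that $K\subset[0,1]^d$, and let $\mathcal S$ be its vertex set. We only need a replacement for the Bernoulli feedback. In idle and penalty rounds the adversary plays $\ell_t=f_{t,i}$. This function takes values in $[0,1]$ and does not depend on $i$.

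For signal rounds, fix $\kappa\in(0,\frac12)$. Choose a smooth function $\varphi$ on $[0,1]$ that rises monotonically from $0$ to $\frac12$, then falls monotonically to $0$, and has $\int\varphi\ge\frac12-\kappa$. Thus $\int|\varphi'|=1$. Let $p$ be the probability density on $[0,1]$ proportional to $(\varphi'^2+\kappa^2)^{1/2}$. Its normalizing constant is at most $1+\kappa$, so
$$J=\int\varphi'^2/p\le1+\kappa .$$
Put $h=\varphi/(p\sqrt J)$. Adversary $i$ draws $Z\sim p$ and plays
$$\ell_t(y)=Z-h(Z)\,b_{t,i}(y).$$

For small $|b|$, the map $z\mapsto z-bh(z)$ is a diffeomorphism of $[0,1]$. Since $|b_{t,i}|\le\varepsilon\to0$, the loss is admissible for large $n$. By a change of variables, the density $p_b$ of $Z-bh(Z)$ satisfies, uniformly on $[0,1]$,
$$\frac{p_b}p=1+b\psi+O(b^2),\qquad\psi=\frac{\varphi'}{p\sqrt J},\qquad\int\psi^2p=1.$$
Using $\int p_b=1$, we obtain
$$\int p\log\frac{p_b}p=-\frac{b^2}2+O(|b|^3),\qquad\int p\log^2\frac{p_b}p=O(b^2).$$

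Replace the factor containing $Y_t$ in (2) by $p_{b_{t,j}(y_t)}(Y_t)/p(Y_t)$. Then $\pi_t$ is again the posterior, and (5) holds with constants depending on $\kappa$. The cost of a signal round is multiplied by $2\,\mathbb Eh(Z)\ge(1-2\kappa)/\sqrt{1+\kappa}$. The rest of the proof is unchanged. Let $n\to\infty$ and then $\kappa\to0$. ∎

## C Proof of Theorem 7

We show that (7) is nearly an equality. The difficulty is that $\mathbb ED_F(u,w_t)$ might be dominated by rare events, so we truncate the divergence.

Constants $C,C_0,C_1$ depend only on $\mathcal S$, $F$ and $\varepsilon$. Normalize $F(w_1)=\min F=0$, write $\ell=(\mathbf 1-\varepsilon v)/k$, and put
$$A=\eta^2n+\log n,\qquad\rho_t=\ell^T(w_t-v)=\frac\varepsilon{2k}\|w_t-v\|_1 .$$
Then $\overline R_n=\sum_t\mathbb E\rho_t$. We may assume $\overline R_n\le m^{3/2}\sqrt{n\log n}$. Let $\mathbb E_t$ denote expectation given the past.

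*First step: the size of $z_t$.* Since $\omega(a)\ge a/2-1$, fact (F2) gives
$$\|y-w_t\|_{w_t}\le2D_F(y,w_t)+2.\tag{8}$$
For $y$ in a fixed closed ball in the interior of $K$, the right side is at most $C(1+|z_t|)$. Taking differences of two such points gives $\|H_t^{1/2}\|\le C(1+|z_t|)$. Hence $|\tilde\ell_t|\le C(1+|z_t|)$. As $\mathbb E_t\tilde\ell_t$ is bounded,
$$\mathbb E_t|z_{t+1}|^2\le|z_t|^2+C\eta|z_t|+C\eta^2(1+|z_t|^2)\le(1+C\eta^2)|z_t|^2+C .$$
So $\mathbb E|z_t|^2\le Cne^{C\eta^2n}$. For a suitable $C_0$ and $\tau=e^{-C_0A}$, we get $\mathbb P(|z_t|>1/\tau)\le1/n$ for all $t\le n$.

*Second step: good rounds.* Put $u=(1-\tau)v+\tau w_1$ and $Z_t=D_F(u,w_t)$. By (F3), $Z_1=F(u)\le CA$.

Call round $t$ *good* if $|z_t|\le1/\tau$ and $\|w_t-v\|_1\le1$. The expected number of other rounds is at most $1+C\overline R_n$.

In a good round, $w_t$ is a mixture of actions with weight at least $\frac12$ on $v$. Indeed, $\|\cdot-v\|_1$ is affine on $K$ and is at least $2$ on every other action. Thus $2w_t-v\in K$, and (F3) gives $z_t^T(w_t-v)\le\theta$. Therefore, in good rounds,
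$$Z_t=Z_1-F(w_t)+z_t^T(w_t-v)+z_t^T(v-u)\le Z_1-F(w_t)+C_1.\tag{9}$$

*Third step: the truncated divergence.* Let $\Delta_t=Z_{t+1}-Z_t$ and $\omega_0=\omega(\eta m(1-\mu-\varepsilon))$. We always have $1-\varepsilon\le Y_t\le1$, and $\ell^Tu\ge\ell^Tv$. So for large $n$, (6), (8) and (F2) give
$$\mathbb E_t\Delta_t\ge\omega_0-\eta\rho_t,\qquad|\Delta_t|\le C\eta(1+Z_t)\le\tfrac14(1+Z_t).$$

Let $B=2(Z_1+C_1+1)\le CA$. Define $\chi(a)=a$ for $a\le B$ and $\chi(a)=2B-B^2/a$ for $a>B$. This function is continuously differentiable, and
$$\chi\le2B,\qquad0\le\chi'\le1,\qquad|\chi''(a)|\le8B/(1+a)^2\quad(a\ne B).$$
In a good round both $Z_t$ and $Z_{t+1}$ are at most $B$, so $\mathbb E_t\chi(Z_{t+1})-\chi(Z_t)\ge\omega_0-\eta\rho_t$. In any other round, Taylor's formula gives the lower bound $-\eta\rho_t-C\eta^2A$.

Note that $\omega_0\le C\eta^2A$ and $\eta^2(1+C\overline R_n)=o(1)$. Summing over $t<N$ gives, for every $N\le n$,
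$$\eta\overline R_n\ge(N-1)\omega_0+Z_1-\mathbb E\chi(Z_N)-o(A).\tag{10}$$

*Fourth step: the choice of $N$.* One of the last $\lceil n/\log n\rceil$ rounds has $\mathbb E\rho_N\le C(\log n)^{3/2}n^{-1/2}$. With probability $1-o(1)$, this round is good and $|w_N-v|\le(\log n)^2n^{-1/2}$. On that event, (9) and Lemma 10 give
$$\chi(Z_N)\le Z_1-\Big(\frac m2-o(1)\Big)\log n .$$
Off that event, $\chi(Z_N)\le CA$. Hence (10) yields
$$\eta\overline R_n\ge(1-o(1))\Big(\frac{\eta^2nm^2(1-\mu-\varepsilon)^2}2+\frac{m\log n}2\Big).$$
Divide by $\eta$ and apply the inequality of arithmetic and geometric means. ∎

## D Technical lemmas

**Lemma 8.** Every vertex $v_0$ of an $m$-dimensional polytope $K$ begins a ladder of length $m$.

**Proof.** Take faces $\{v_0\}=K_0\subset\dots\subset K_m=K$ with $\dim K_j=j$. Let $v_j$ be a vertex of $K_j$ outside $K_{j-1}$. Let $s_j$ be a nonnegative affine function on $K$ that vanishes exactly on $K_{j-1}$, scaled so that $s_j(v_j)=1$. ∎

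**Lemma 9.** Let $x\in K$ and $\|a\|_\infty\le1/(4d)$. There is a random $\ell\in[0,\infty)^d$ such that $\ell^Tv\in\{0,1\}$ for all $v\in\mathcal S$, and $\mathbb E\,\ell^Ty=\frac12+a^T(y-x)$ for all $y\in K$.

**Proof.** The vector $a'=a+\|a\|_\infty\mathbf 1$ is nonnegative and has $\|a'\|_1\le\frac12$. Let $\ell$ be the $i$-th basis vector with probability $a'_i$. Let it be $\mathbf 1/k$ with probability $\frac12-a'^Tx$, and zero otherwise. Then $\mathbb E\,\ell^Ty=\frac12+a'^T(y-x)$, and $\mathbf 1^T(y-x)=0$. ∎

**Lemma 10.** Let $F$ be a $\theta$-self-concordant barrier for an $m$-dimensional polytope $K$, and let $v$ be a vertex. There is a constant $C$ such that $F(x)\ge m\log(1/|x-v|)-C$ for all interior $x$. In particular, by (F3), $\theta\ge m$.

**Proof.** We may assume $F\ge0$. Take a ladder of length $m$ with $v_0=v$. For $\beta\in(0,2]^m$, the point
$$x(\beta)=v+\frac1{4m}\sum_j\beta_j(v_j-v)$$
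is interior. Given $\tau\in(0,1)$, move $\beta$ from $(1,\dots,1)$ to $(\tau,\dots,\tau)$ one coordinate at a time, in the order $j=m,\dots,1$.

While coordinate $j$ moves, put $g(\beta_j)=F(x(\beta))$. Along this segment $s_j$ has slope $1/(4m)$ and value at most $(\beta_j+C\tau)/(4m)$. So (F1) gives $g''(\beta_j)\ge(\beta_j+C\tau)^{-2}$. Fact (F3), applied to the point with $\beta_j=2$, gives $g'(1)\le\theta$. Hence
$$g(\tau)-g(1)\ge-\theta+\int_\tau^1\frac{a-\tau}{(a+C\tau)^2}\,da\ge\log(1/\tau)-C .$$
Summing over $j$ gives $F((1-\tau)v+\tau c)\ge m\log(1/\tau)-C$, where $c=x(1,\dots,1)$.

Let $\mathcal B$ be a closed ball of radius $\gamma$ around $c$, contained in the interior of $K$. If $|x-v|\ge\gamma$, the claim follows from $F\ge0$. Otherwise put $\tau=|x-v|/\gamma$. Then
$$(1-\tau)v+\tau c=(1-\tau)x+\tau c',\qquad c'=c+\frac{1-\tau}\tau(v-x)\in\mathcal B .$$
Convexity and $F\ge0$ give $F(x)\ge F((1-\tau)v+\tau c)-\max_{\mathcal B}F$, which proves the claim. ∎
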